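\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,theorem,fullpage}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
{\theorembodyfont{\normalfont}\newtheorem{example}{Example}}
\newenvironment{bproof}{\par\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\par\medskip}
\newenvironment{lemmaproof}{\par\noindent{\bf Proof of Lemma.}}{\hfill\rule{2mm}{2mm}\par\medskip}

\title{Hiring Bars and Percolation Thresholds in the Job Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When everybody agrees on the rankings, the stable matching gives the best workers to the best firm. Arcaute and Vassilvitskii introduced a job market in which workers hear of firms only through friends, together with a local version of the Gale-Shapley algorithm. We ask whom the best firm ends up employing in that market.

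Workers receive independent uniform scores in $[0,1]$, lower being better, after the network and a complete initial matching have been fixed. We study the {\em hiring bar} of the best firm, the worst score among its final employees, as the number of positions per firm grows.

We prove that the bar can tune itself to a critical point. On the torus of dimension two, or of any sufficiently high dimension, it converges to the site percolation threshold, provided the number of firms grows and the firm starts from a set with negligible boundary, such as a cube. On any network of fixed maximum degree $\Delta\geq3$ we give an explicit lower bound, which regular tree-like networks attain. For a firm with a connected initial workforce in a random $\Delta$-regular network with a growing number of firms, the bar converges to $\Delta-1-\sqrt{\Delta(\Delta-2)}$, about half the percolation threshold. With four friends per worker, the two limits are about $0.59$ and $0.17$.
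\end{abstract}

\section{Introduction}

A firm for which everybody wants to work ought to be able to choose its staff. If it recruits by word of mouth, however, it can only choose among the friends of the people it already has. Each time it replaces its weakest employee, its standard rises and fewer of those friends qualify. At some point the referrals dry up. How selective has the firm become by then?

Classical matching theory has no room for this question. If there are $n_f$ firms of equal size and all rankings agree, the best firm takes the top $1/n_f$ of the population. The question does make sense in the model of Arcaute and Vassilvitskii \cite{AV}, where a worker may apply only to firms that employ one of her friends. They evaluate their {\em local Gale-Shapley algorithm} by counting the firms that lose all their workers. By that measure the best firm never suffers, since nobody ever leaves it. We show that it does suffer in the quality of its staff, and that on two basic families of networks the loss can be computed exactly.

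\paragraph{Model} -
We keep the market and the algorithm of \cite{AV}. As in their adversarial setting, the initial matching is complete and is chosen without knowledge of the ranking of the workers. We take that ranking to be uniformly random, and represent it by independent uniform scores, lower being better. The {\em hiring bar} $\Theta$ is the largest score in the final workforce of the best firm. We let the number $k$ of positions per firm tend to infinity.

\paragraph{Our Contributions} -
The workers who meet a given standard form a site percolation on the network, and the final workforce is a union of its clusters. From this static fact we deduce that on a torus with many firms, $\Theta$ is asymptotically at most the percolation threshold $p_c$ (Theorem~\ref{thm:upper}).

One might expect hiring to stop as soon as the bar reaches $p_c$. This is false in general, because the firm may cross the threshold with a large backlog of applicants. For every network of maximum degree $\Delta\geq3$, if about $ak$ edges leave the initial workforce, we show that with high probability
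\[
\Theta\geq\frac{1}{\Delta-1+\sqrt{(\Delta-2)^2+2a}}-o(1),
\]
with equality on regular tree-like networks when $a>0$ (Theorem~\ref{thm:tree}). The percolation threshold of the regular tree is $1/(\Delta-1)$, so there the firm overshoots it by a factor of about two.

Our main result (Theorem~\ref{thm:main}) is that on a torus there is no overshoot, if the initial workforce has boundary $o(k)$ and the dimension is two or sufficiently large. When the number of firms grows, at any rate, we thus get $\Theta\to p_c$. No parameter is tuned and no agent knows $p_c$, so the algorithm exhibits self-organized criticality. In the remaining dimensions our result is weaker: we exclude overshoot only for a bounded number of firms, and assuming that there is no infinite cluster at $p_c$.

\subsection*{Related Work}

Later work on locally stable matchings has concentrated on reachability, running time and size. Hoefer \cite{Hoefer} bounds convergence times under correlated preferences. Hoefer and Wagner \cite{HW} show that reachability is NP-hard under strict preferences, and Cheng and McDermid \cite{CM} study locally stable matchings of maximum size. We know of no earlier result on the quality of the workers that a firm obtains from the local algorithm.

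Economists have studied how referrals affect the quality of hires, for example in \cite{Montgomery,BIJ}, with an emphasis on wages and screening. In the hiring problem of Broder et al.\ \cite{Broder} a firm also raises its standard over time, but its supply of applicants never ends. Our bar, viewed as a function of the number of hires, is the classical sequence of $k$-th record values \cite{DK}. The problem here is to find where the network cuts that sequence off.

The closest models come from statistical physics. Invasion percolation \cite{CCN} finds $p_c$ by always taking the best available site. It has no capacity constraint and never stops. In the etching model of Gabrielli, Baldassarri and Sapoval \cite{GBS}, a solution weakens as it dissolves a random solid, and simulations and scaling arguments indicate that it stops near $p_c$. Cerf and Forien \cite{CF} prove convergence to $p_c$ for static measures in which the percolation parameter decays exponentially in a cluster size. Our feedback turns out to have that form too, but it acts during a growth process, which is what makes overshoot possible.

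We adapt two known ideas. Lemma~\ref{lem:above} follows the proof that thin annuli have small volume in doubling spaces \cite{ColdingMinicozzi,Tessera}. Lemma~\ref{lem:plane} uses a perturbation spread over logarithmically many scales, as in the Mermin-Wagner argument and in lower bounds on planar first-passage fluctuations \cite{NP,PP}.

\section{Definitions and Notation}

The social network is a finite graph $G=(W,E)$ on $n=kn_f$ workers. There are $n_f$ firms with $k$ positions each, and all workers rank them $f_1\succ f_2\succ\cdots$, ahead of unemployment. Worker $w$ has a score $U_w$, and all firms prefer lower scores. The scores are independent and uniform on $[0,1]$.

A worker and a firm form a {\em blocking pair} if she prefers the firm to her current situation and the firm has a vacancy or an employee worse than her. A matching is {\em locally stable} if in no blocking pair does the firm employ a friend of the worker.

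The local Gale-Shapley algorithm starts from a fixed complete matching. Workers have independent Poisson clocks of rate one. When the clock of $w$ rings, she moves to the best firm, if any, that forms a blocking pair with her and employs one of her friends. If that firm was full, it dismisses its worst employee.

Let $S_t$ be the workforce of $f_1$ at time $t$, and let $S=S_0$. Write $e(S)$ for the number of edges leaving $S$, and $\partial S$ for the set of workers outside $S$ with a friend in $S$.

\begin{definition}[Hiring Bar]
The bar at time $t$ is $\theta(t)=\max_{w\in S_t}U_w$, and $\Theta$ is its final value. We let $\tau(p)$ be the first time at which $\theta\leq p$, with $\tau(p)=\infty$ if there is none.
\end{definition}

Nobody quits $f_1$ or declines its offer, so $S_t$ evolves independently of the other firms, and the bar never increases. A worker whom $f_1$ has rejected or dismissed has a score above all later bars, so we ignore her later applications. Call a worker {\em fresh} if she is outside $S$ and has not yet applied to $f_1$. A {\em candidate} is a fresh worker with a friend in $S_t$. The rule is then simple: a candidate applies when her clock rings, and replaces the worst employee if her score is below the bar. Hiring ends when no candidate is left. From now on ``hired'' and ``employed'' refer to $f_1$.

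A worker is {\em $p$-open} if her score is at most $p$. The components of the subgraph of $p$-open workers are the {\em $p$-clusters}. We write $C_p(w)$ for the one containing $w$, which is empty if $U_w>p$. The {\em torus} of dimension $D\geq2$ is $(\Z/L\Z)^D$ with nearest-neighbor edges, and $p_c$ is the critical probability of site percolation on $\Z^D$. Graph distance is $|x-y|$, and $B(x,r)$ is the corresponding ball. A quantity is $r^{-\omega(1)}$ if it decays faster than every power of $r$. We use the following known facts about $\Z^D$.

\begin{itemize}
\item[(F1)] For $p<p_c$, the radius of $C_p(0)$ has an exponential tail \cite{AB,Menshikov}.
\item[(F2)] For $D=2$ there is no infinite cluster at $p_c$ \cite{Russo}, and $p_c>0.556$ \cite{BE}. Numerically $p_c\approx0.593$.
\item[(F3)] There is $D_0$ such that for each $D>D_0$ and some $K$, we have $\E|C_p(0)|\leq K/(p_c-p)$ for all $p<p_c$. Also $p_c\sim1/(2D)$ as $D\to\infty$ \cite[(1.2) and (1.6)]{HM}.
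\item[(F4)] For $p>p_c$ there is $K$ such that, with probability $1-s^{-\omega(1)}$, the ball $B(0,s)$ meets the infinite $p$-cluster, and any two of its vertices whose $p$-clusters have diameter at least $s$ are joined by a $p$-open path of length at most $Ks$. See \cite[(1.9), Theorem 1.3 and Section 2.1]{DRS}, which extends \cite{AP}.
\end{itemize}

Limits are taken as $k\to\infty$ along a sequence of pairs $(G,S)$, with the degree bound or the dimension fixed. We write whp for ``with probability tending to one''. The constants $c,C>0$ may change from line to line.

\section{Static Analysis}

We begin by identifying the workforces that the best firm can have at equilibrium.

\begin{lemma}[Stable Workforces]
\label{lem:static}
Let $Y$ be a set of $k$ workers with largest score $p$. Then $Y$ is the workforce of $f_1$ in some locally stable matching if and only if $Y$ is a union of $p$-clusters.
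\end{lemma}

\begin{lemmaproof}
A worker $w\notin Y$ blocks with $f_1$ and has a friend there exactly when she is $p$-open and adjacent to $Y$. There is no such worker exactly when $Y$ is a union of $p$-clusters. In that case assign the other workers to $f_2,f_3,\dots$ in order of score. None of these firms is then in a blocking pair.
\end{lemmaproof}

The algorithm almost surely reaches a locally stable matching \cite{AV}. If $\Theta\geq p$, no $p$-open member of $S$ is ever dismissed, so the final workforce contains her whole $p$-cluster. Hence
\begin{equation}
\label{eq:static}
\Big|\bigcup_{w\in S}C_p(w)\Big|>k\quad\Longrightarrow\quad\Theta<p.
\end{equation}

\begin{thm}[Upper Bound on the Bar]
\label{thm:upper}
For all $D\geq2$ and $\delta>0$ there is $c>0$ such that, on the torus of dimension $D$ with $k\leq cn$ and any $S$, whp $\Theta\leq p_c+\delta$.
\end{thm}

The proof uses Lemma~\ref{lem:rich}, a percolation estimate proved in Appendix~\ref{ap:technical}.

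\medskip
\begin{bproof}
We may assume that $p=p_c+\delta<1$. Let $\pi_\rho=\P[|C_p(0)|\geq\rho]$ in $\Z^D$, so that $\pi_\rho\downarrow\pi_\infty>0$. Take $r=\lfloor L/5\rfloor$. By Lemma~\ref{lem:rich}, with probability at least $\pi_\infty-o(1)$ the origin is joined by $p$-open paths inside $B(0,2r)$ to at least $c_0r^D$ vertices. This ball embeds in the torus, and $c_0r^D>k$ if $c$ is small. So on the torus $\P[|C_p(w)|>k]\geq\pi_\infty-o(1)$.

Fix $\rho$. The events $|C_p(w)|\geq\rho$ have bounded range of dependence, so by Chebyshev's inequality whp at least $\pi_\infty k/2$ members of $S$ satisfy them. If $\Theta\geq p$, then by \eqref{eq:static} all of these have $\rho\leq|C_p(w)|\leq k$. Markov's inequality gives $\P[\Theta\geq p]\leq2(\pi_\rho-\pi_\infty)/\pi_\infty+o(1)$. Now let $\rho\to\infty$.
\end{bproof}

The bound is not tight for every initial workforce.

\begin{example}[A Scattered Firm]
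\label{ex:scattered}
Let $D=2$, and let the members of $S$ be at mutual distance at least three. For each $p$-open $w\in S$, count $w$ and her $p$-open friends. This gives $k$ independent contributions of mean $p+4p^2$, which is $1.04$ at $p=2/5$. By \eqref{eq:static}, whp $\Theta<2/5<p_c$.
\end{example}

\section{Algorithmic Questions}

Lower bounds on $\Theta$ must use the dynamics, since the globally stable matching is always locally stable. We first describe how the bar moves. We then treat general networks, and finally the torus.

\subsection{The Bar under the Local Gale-Shapley Algorithm}

The {\em record} at time $t$ consists of the past rings, the past values of the bar, and the identities of the workers rejected, hired and dismissed so far. It does not say which current employee is the worst.

\begin{lemma}[Law of the Bar]
\label{lem:bar}
Given the record, the fresh scores are independent and uniform. Independently of them, the employees' scores are distributed as $k$ independent uniform variables conditioned on their maximum being $\theta$. An applicant is hired with probability $\theta$. A hire dismisses a uniformly random employee and, independently, multiplies the bar by a variable $\xi$ with $\P[\xi\leq x]=x^k$.

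For fixed $p\in(0,1)$, the expected number of hires made while $\theta\geq p$ is at most $k\log(1/p)$. Whp the bar after $j$ hires is $e^{-j/k}+o(1)$, uniformly in $j$ up to and including the last of these hires.
\end{lemma}

\begin{lemmaproof}
We use induction on the applications. Given the record, a uniformly random employee has score $\theta$, and the other employees' scores are independent and uniform on $[0,\theta]$. A rejection reveals nothing about anyone but the applicant. After a hire, the $k-1$ remaining employees and the newcomer have independent uniform scores on $[0,\theta]$, whoever was dismissed. This proves the first paragraph.

It follows that after $j$ hires, $-k\log\theta$ is a sum of $j+1$ independent exponential variables of mean one. So the number of hires made while $\theta\geq p$ is dominated by a Poisson variable of mean $k\log(1/p)$. The last claim is the law of large numbers.
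\end{lemmaproof}

In particular, for fixed $1>p_1>p_2>0$, whp either $\tau(p_2)=\infty$ or there are $k\log(p_1/p_2)+o(k)$ hires between $\tau(p_1)$ and $\tau(p_2)$.

\subsection{Best Case Selectivity}

A network helps the firm most when no referral is redundant.

\begin{definition}[Tree-like Network]
The pair $(G,S)$ is {\em tree-like} if for every constant $C$, uniformly over $Y\supseteq S$ with $|Y|\leq Ck$, at most $|Y\setminus S|+o(k)$ edges lie inside $Y$ but not inside $S$.
\end{definition}

\begin{thm}[Lower Bound on the Bar]
\label{thm:tree}
Let $G$ have maximum degree at most $\Delta$, where $\Delta\geq3$, and let $e(S)/k\to a$. Put
\[
\theta^*=\frac{1}{\Delta-1+\sqrt{(\Delta-2)^2+2a}}\ \geq\ \frac{1}{2\Delta-1}.
\]
Then whp $\Theta\geq\theta^*-o(1)$. If $G$ is $\Delta$-regular, $(G,S)$ is tree-like and $a>0$, then $\Theta\to\theta^*$ in probability.
\end{thm}

\begin{bproof}
The displayed inequality follows from $a\leq\Delta$. Let $A$ be the current number of edges between employees and candidates, and set
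\[
M=\frac{A-(\Delta-1)k}{\theta}+\frac{k-2}{2\theta^2}.
\]
Suppose the next applicant has $d\geq1$ employed friends and $g\leq\Delta-d$ fresh friends. If she is rejected, $A$ becomes $A-d$. If she is hired, then by Lemma~\ref{lem:bar} the new value of $A$ has mean $(A-d)(1-1/k)+g$ and is independent of $\xi$. We have $\E\xi^{-i}=k/(k-i)$. So the expected changes in $A/\theta$, $1/\theta$ and $1/\theta^2$ are
\[
-\frac d\theta+\frac{gk}{k-1},\qquad\frac1{k-1},\qquad\frac{2}{(k-2)\theta}.
\]
The expected decrease in $M$ is therefore
\begin{equation}
\label{eq:drift}
\frac{d-1}{\theta}+\frac{k}{k-1}(\Delta-1-g)\ \geq\ 0.
\end{equation}

Stop when $A=0$ or $\theta<1/(2\Delta)$. Until then each application succeeds with probability at least $1/(2\Delta)$, so the expected number of applications is $O(k)$. Since $A\leq\Delta k$, each increment of $M$ is at most $C+Ck(\xi^{-2}-1)$ in absolute value, and this has bounded second moment. Hence the martingale part of $M$ at the stopping time has variance $O(k)$.

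Let $\Lambda$ be the sum of the terms \eqref{eq:drift} up to the stopping time, and let $y=1/\theta$ at that time. By Lemma~\ref{lem:bar}, whp $y\leq2\Delta+o(1)$ and the initial value of $M/k$ is $a-\Delta+3/2+o(1)$. Comparing the initial and final values of $2M/k$, whp
\begin{equation}
\label{eq:balance}
(y-\Delta+1)^2+\frac{2Ay}{k}+\frac{2\Lambda}{k}=(\Delta-2)^2+2a+o(1).
\end{equation}
Thus $y\leq1/\theta^*+o(1)<2\Delta$. So we stopped because $A=0$, and $y=1/\Theta$. This proves the lower bound.

Now let $G$ be regular and $(G,S)$ tree-like. Let $Y$ consist of $S$ and all the applicants, so that $|Y|/k$ is bounded in probability. For each applicant, $\Delta-g$ counts her edges to $S$ and to earlier applicants. So the sum of $\Delta-1-g$ over the applicants is $o(k)$ in probability. As $d-1\leq\Delta-1-g$, the same is true of $\Lambda$. Then \eqref{eq:balance} gives $y=\Delta-1\pm\sqrt{(\Delta-2)^2+2a}+o(1)$. For $a>0$ the minus sign would give $y<1$, which is impossible.
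\end{bproof}

\begin{example}[Random Friendships]
\label{ex:random}
Let $G$ be a random $\Delta$-regular graph, let $k=o(n)$, and let $S$ be any connected set. For every $\gamma>0$ there is $c>0$ such that whp every set $Y$ of at most $cn$ vertices spans at most $(1+\gamma)|Y|$ edges \cite[Section 4.6]{HLW}. Since $S$ spans at least $k-1$ edges, $(G,S)$ is tree-like and $a=\Delta-2$. Hence $\Theta\to\Delta-1-\sqrt{\Delta(\Delta-2)}$. For $\Delta=4$ this is $3-2\sqrt2\approx0.172$.
\end{example}

\subsection{Self-Organized Criticality}

We now come to the main result.

\begin{thm}[No Overshoot on the Torus]
\label{thm:main}
Let $G$ be the torus of dimension $D\geq2$, and let $e(S)=o(k)$. Assume one of the following:
\begin{itemize}
\item[(a)] $D=2$;
\item[(b)] $D>D_0$, with $D_0$ as in (F3);
\item[(c)] $n_f$ is bounded, and site percolation on $\Z^D$ has no infinite cluster at $p_c$.
\end{itemize}
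Then for every $\delta>0$, whp $\Theta\geq p_c-\delta$.
\end{thm}

Together with Theorem~\ref{thm:upper}, this determines the bar.

\begin{cor}[The Bar is Critical]
\label{cor:critical}
On the torus of dimension $D=2$ or $D>D_0$, if $e(S)=o(k)$ and $n_f\to\infty$, then $\Theta\to p_c$ in probability.
\end{cor}

The plan is as follows. Once the bar is below $p_c$, almost all remaining hires take place within bounded time. So an overshoot requires a {\em burst} of order $k$ hires in bounded time. We first exclude bursts above $p_c$, in every dimension. The difficulty is then to show that no burst builds up while the bar is close to $p_c$, where the firm may be spread thinly over a region with many more than $k$ workers.

\subsubsection{Referral chains}

Put $\Delta=2D$ and $\kappa=8\Delta$. Let $H$ be the set of workers hired while the bar is at least $1/(2\Delta)$, a level which is below $p_c$. By Lemma~\ref{lem:bar}, $\E|H|\leq k\log(2\Delta)$. By Theorem~\ref{thm:tree}, whp $H$ contains every hire. Let $T(v)$ be the time at which $v\in H$ is hired, and let $N(I)$ count the $v\in H$ with $T(v)\in I$.

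A family of random sets $X_r\subseteq W$, indexed by large integers $r$, is {\em negligible} if
\[
\limsup_{k\to\infty}\ \E|X_r|/k=r^{-\omega(1)}.
\]
Here $r$ is fixed while $k\to\infty$, so the balls that we consider look like those of $\Z^D$. Finite unions and $r^2$-neighborhoods of negligible families are negligible, and so is $\partial S$. The next lemma says that the firm cannot seek out rare parts of the network.

\begin{lemma}[Rare Events]
\label{lem:rare}
Let $E_r(v)$ be events of probability $r^{-\omega(1)}$, uniformly in $v$ and large $k$, of one of two kinds:
\begin{itemize}
\item[(i)] events determined by the scores in $B(v,r^2)$;
\item[(ii)] events about the clocks restarted at time $T(v)$, which may depend on the scores, provided that the probability bound holds for every value of the scores.
\end{itemize}
Then the set of $v\in H$ for which $E_r(v)$ occurs is negligible.
\end{lemma}

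\begin{lemmaproof}
Case (ii) follows from the strong Markov property at $T(v)$ and $\E|H|=O(k)$.

In case (i), a hire whose ball meets $S$ is within distance $r^2$ of $\partial S$, and there are $o(k)$ of these. Suppose the ball of $v$ misses $S$. Let $J(v)$ be the event that somebody in it applies while the bar is at least $1/(2\Delta)$. The scores in the ball have no effect on $f_1$ before the first such application, so $J(v)$ is independent of $E_r(v)$. Moreover $v\in H$ implies $J(v)$, and $J(v)$ implies that $v$ is within distance $r^2+1$ of $S\cup H$. So $\sum_v\P[J(v)]\leq Cr^{2D}k$, and the claim follows.
\end{lemmaproof}

A path $y_0,\dots,y_m$ {\em rings} in a time interval if $y_1,\dots,y_m$ ring at increasing times in that interval. For a self-avoiding path and an interval of length $t$, this has probability at most $t^m/m!$. Thus for a given vertex and a given interval of length $t$,
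\begin{equation}
\label{eq:speed}
\P[\text{some self-avoiding path of length $m$ from the vertex rings}]\leq\frac{(\Delta t)^m}{m!}\leq e^{-m}\quad\text{if }m\geq\kappa t.
\end{equation}

Give each hire a {\em referrer}, a friend who was employed just before she was hired. Following referrers from $v\in H$ gives her {\em chain} $v=x_0,x_1,\dots$, which ends in $S$. If $x_{i+1}\in H$, then $x_i$ is hired at her first ring after $T(x_{i+1})$. Call $v$ {\em $r$-regular} if
\[
x_0,\dots,x_{r^2}\in H,\qquad T(x_i)-T(x_{i+1})\leq\sqrt r\ \text{ for }i<r^2,\qquad T(x_{9\kappa r})<T(v)-9r.
\]
A hire that is not $r$-regular lies within distance $r^2$ of $\partial S$, or of a hire $y$ with a friend who is silent for time $\sqrt r$ after $T(y)$, or of a hire $y$ from whom a self-avoiding path of length $9\kappa r$ rings within time $9r$ after $T(y)$. By Lemma~\ref{lem:rare} and \eqref{eq:speed}, such hires are negligible. Regularity has the following consequence.

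\medskip
\noindent{\bf Chain property}: If $v$ is $r$-regular, every interval $(s,s+r]\subseteq[T(v)-9r,T(v)]$ contains the hiring times of at least $\lfloor\sqrt r\rfloor$ consecutive members of her chain, all within distance $9\kappa r$ of $v$.

\medskip
Apply this to $(T(v)-r,T(v)]$. Workers hired after $\tau(p)$ are $p$-open, so for every $p$,
\begin{equation}
\label{eq:late}
v\text{ is $r$-regular and }T(v)\geq\tau(p)+r\quad\Longrightarrow\quad|C_p(v)|\geq\lfloor\sqrt r\rfloor.
\end{equation}

\subsubsection{Hiring above the threshold}

\begin{lemma}[No Bursts above the Threshold]
\label{lem:above}
For fixed $p>p_c$ and $R$, we have $\sup_{t\leq\tau(p)}N([t-R,t])=o(k)$ in probability. Consequently, for fixed $\eta\in(0,1-p_c)$ and $R$, whp $\tau(p_c)\geq\tau(p_c+\eta)+R$.
\end{lemma}

\begin{lemmaproof}
Cover $[p,1]$ by finitely many intervals $(p',p'')$ from Lemma~\ref{lem:rich}. Choose $\lambda>0$ such that every subinterval of $[p,1]$ of length less than $\lambda$ lies in one of them. Call $y\in H$ {\em exceptional} if for one of these intervals either
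\begin{itemize}
\item the conclusion of Lemma~\ref{lem:rich} fails for paths starting at $y$; or
\item some $z$ is joined to $y$ by a $p'$-open path of length at most $r$, but no such path from $y$ to $z$ rings in $(T(y),T(y)+2r]$.
\end{itemize}
Given the scores, the second event has probability at most $Cr^De^{-cr}$. Let $X_r$ be the set of hires that are not $r$-regular, or are within distance $r^2$ of $\partial S$ or of an exceptional hire. By Lemma~\ref{lem:rare} it is negligible.

Let $t\leq\tau(p)$, and suppose that the bar falls by less than $\lambda$ over $[t-7r,t-2r]$, where we set $\theta=\theta(0)$ at negative times. Then it stays in one interval $(p',p'')$ during this period. We claim that
\begin{equation}
\label{eq:annulus}
N([t-7r,t-2r])\geq c\,\big(N([t-r,t])-|X_r|\big),
\end{equation}
with $c$ independent of $r$.

Take $v\in H\setminus X_r$ hired in $[t-r,t]$. By the chain property, $\lfloor\sqrt r\rfloor$ consecutive members of her chain are hired in $(t-5r,t-4r]$. They form a $p''$-open path of hires that are not exceptional. So one of them, $y$, is joined to at least $c_0r^D$ vertices $z$ by $p'$-open paths of length at most $r$. Each such $z$ is within distance $10\kappa r$ of $v$, and so lies outside $S$.

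Until time $t-2r$, no $p'$-open worker is rejected or dismissed. So if a $p'$-open path from an employee rings by then, all its members become employed. Hence $z\in H$ and $T(z)\leq T(y)+2r$. Since $z$ is not exceptional either, if $T(z)<T(y)$ the same argument from $z$ gives $T(y)\leq T(z)+2r$. So $T(z)\in[t-7r,t-2r]$. Each $z$ arises from at most $Cr^D$ choices of $v$, and \eqref{eq:annulus} follows by double counting.

Now take $r\geq R$ and use the scales $r_j=4^jr$ for $0\leq j<J$, where $J>1/\lambda$. The intervals $[t-7r_j,t-2r_j]$ are disjoint, so the bar falls by $\lambda$ or more on at most $1/\lambda$ of them. Summing \eqref{eq:annulus} over the others gives
\[
N([t-R,t])\leq\frac{|H|}{c\,(J-1/\lambda)}+\sum_{j<J}|X_{r_j}|.
\]
The right side does not depend on $t$. Take expectations, divide by $k$, and let $k$, then $r$, then $J$ tend to infinity. This proves the first claim. The second follows because, by Lemma~\ref{lem:bar}, it takes order $k$ hires to bring the bar from $p_c+\eta$ to $p_c+\eta/2$.
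\end{lemmaproof}

\subsubsection{Hiring near the threshold in the plane}

In this part $D=2$. We remove the feedback by prescribing the bar in advance. Fix the scores, a level $p$, a large integer $R$ and a set $Y$ of workers. A {\em profile} is a nonincreasing step function $b:[0,R+1]\to[0,p]$.

Let $\cA_v^b(t)$ be the event that some path $y_0,\dots,y_m=v$ in $B(v,R^2)$, with $y_0\in Y$ and $m\geq0$, rings at times $0<s_1<\dots<s_m\leq t$ such that $y_{i-1}$ and $y_i$ are both $b(s_i)$-open for every $i$. This event is increasing in $b$ and in $t$. Let $q_v^b(t)$ be its probability over the clocks.

Let $\widehat C(v)$ be the $p$-cluster of $v$ in the subgraph $B(v,R^2)$. Put $\psi(x)=\min(R^{-1/2},\kappa/|x-v|)$ if $|x-v|\leq\kappa R$, and $\psi(x)=0$ otherwise. Given $\epsilon\in(0,1)$, call $v$ {\em thin} if
\[
\sum_{x\in\widehat C(v)}\psi(x)^2\leq\epsilon^2\log R.
\]

\begin{lemma}[Thin Clusters]
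\label{lem:thin}
For every $\epsilon\in(0,1)$ there is $p\in(p_c,1)$ such that, over the scores, $v$ fails to be thin with probability $R^{-\omega(1)}$.
\end{lemma}

\begin{lemmaproof}
There are $4j$ vertices at distance $j$ from $v$, so $\sum_x\psi(x)^2=2\kappa^2\log R+O(1)$. By (F2) we can choose $\rho$, and then $p>p_c$, such that $\P[|C_p(0)|\geq\rho]\leq\epsilon^2/(4\kappa^2)$. The sum over $\widehat C(v)$ is at most
\[
\rho/R+\sum_x\psi(x)^2\,\one[|C_p(x)|\geq\rho],
\]
which has mean at most $\frac12\epsilon^2\log R+O(1)$. The indicators split into $O(\rho^2)$ families of independent variables, and $\sum_x\psi(x)^4=O(R^{-1}\log R)$. By Hoeffding's inequality, the sum exceeds its mean by one with probability at most $Ce^{-cR/\log R}$.
\end{lemmaproof}

The key estimate says that the chance of reaching a thin worker grows slowly in relative terms. This matters because we will sum it over many more than $k$ workers.

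\begin{lemma}[Slow Growth]
\label{lem:plane}
If $R$ is large and $v$ is thin, then for every $Y$ and every profile $b$,
\[
q_v^b(R+1)-q_v^b(R)\leq13\,\epsilon\,q_v^b(R+1)+R^{-5}.
\]
\end{lemma}

\begin{lemmaproof}
Write $q=q_v^b$, and let $Y_u$ be the set of vertices of $B(v,R^2)$ reached by time $u$ along paths as in the definition of $\cA_v^b$. This is a Markov chain. A vertex $x$ joins it at rate $\nu_x(u)$, the indicator that $x$ is outside $Y_{u-}$, is $b(u)$-open, and has a $b(u)$-open neighbor in $Y_{u-}$. The function $q$ is continuous, and smooth between the jumps of $b$.

Fix $t\in(R,R+1)$ at which $b$ does not jump. For $u\leq t$ define
\[
F_u(Y')=\P[v\in Y_t\mid Y_u=Y'],\qquad I(x,u)=\E\big[\nu_x(u)\big(F_u(Y_u\cup\{x\})-F_u(Y_u)\big)\big]\geq0.
\]

We first show that extra time is worth at least as much early as late. Let $u<t$ not be a jump of $b$. Let $b_h$ equal $b$ before $u$, the constant $b(u)$ on $[u,u+h]$, and $b(\cdot-h)$ afterwards. Since $b$ is nonincreasing, $b_h\geq b$, and so $q_v^{b_h}(t+h)\geq q(t+h)$. By the Markov property, the left side is $q(t)+h\sum_xI(x,u)+o(h)$. Hence
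\begin{equation}
\label{eq:influence}
\sum_xI(x,u)\geq q'(t).
\end{equation}

Next we localize this sum. Adding $x$ at time $u$ matters only if a $p$-open self-avoiding path from $x$ to $v$ inside the ball rings in $(u,t]$. So $I(x,u)=0$ unless $x\in\widehat C(v)$. Also, by \eqref{eq:speed}, $I(x,u)\leq e^{-|x-v|}$ when $|x-v|\geq\kappa(t-u)$. Define
\[
\phi(x,u)=\frac1{t-u}\quad\text{if }\ \sqrt R\leq t-u\leq R,\ \ x\in\widehat C(v)\ \text{ and }\ |x-v|\leq\kappa(t-u),
\]
and $\phi(x,u)=0$ otherwise. Then $\phi(x,u)\leq\psi(x)$. When $t-u\geq\sqrt R$, the vertices with $|x-v|>\kappa(t-u)$ contribute at most $R^{-6}$ to \eqref{eq:influence}. Integrating against $du/(t-u)$ gives
\begin{equation}
\label{eq:gain}
\sum_x\int\phi(x,u)I(x,u)\,du\geq\big(q'(t)-R^{-6}\big)\,\frac{\log R}2.
\end{equation}

Finally we bound the left side from above. Let $\chi_x(u)=\one[x\in Y_u]$ and
\[
Z=\sum_x\int_0^t\phi(x,u)\big(d\chi_x(u)-\nu_x(u)\,du\big).
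\]
The martingale $F_u(Y_u)$ ends at the indicator of $\cA=\cA_v^b(t)$, and it jumps by $F_u(Y_{u-}\cup\{x\})-F_u(Y_{u-})$ when $x$ joins. By the covariation formula, the left side of \eqref{eq:gain} equals $\E[Z\one_\cA]$.

Multiplying the rates by $1+\phi/\epsilon$ gives a process whose likelihood ratio is
\[
\prod_{x\text{ joins at }u}\big(1+\phi(x,u)/\epsilon\big)\ \exp\Big(-\frac1\epsilon\sum_x\int\phi(x,u)\nu_x(u)\,du\Big),
\]
and this ratio has mean one. Each vertex joins at most once, and $\log(1+z)\geq z-z^2/2$ for $z\geq0$. Since $v$ is thin, the ratio is therefore at least $\exp(Z/\epsilon-\frac12\log R)$. So $\E e^{Z/\epsilon}\leq\sqrt R$. Jensen's inequality, conditionally on $\cA$, now gives
\[
\E[Z\one_\cA]\leq\epsilon\,q(t)\Big(\frac{\log R}2+\log\frac1{q(t)}\Big)\leq\epsilon\Big(\frac{13}2\,q(t)\log R+R^{-6}\Big).
\]
Here we used $z\log(R^{-6}/z)\leq R^{-6}$, and the resulting bound is trivial if $q(t)=0$. With \eqref{eq:gain} we get $q'(t)\leq13\epsilon q(t)+R^{-5}$. Integrate over $(R,R+1)$.
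\end{lemmaproof}

The true bar depends on the clocks, so Lemma~\ref{lem:plane} does not apply to it directly. We bridge the gap with a law of large numbers that holds for all profiles at once, Lemma~\ref{lem:lln} in Appendix~\ref{ap:technical}.

\subsubsection{Excluding overshoot}

We can now prove Theorem~\ref{thm:main}.

\medskip
\begin{bproof}
Take $\delta$ so small that $p_c-2\delta>1/(2\Delta)$. Let $\cO$ be the event $\Theta\leq p_c-2\delta$, and let $\tau=\tau(p_c-\delta)$. It suffices to show that $\P[\cO]\to0$. By Lemma~\ref{lem:bar}, outside an event of probability $o(1)$,
\begin{equation}
\label{eq:many}
\cO\quad\Longrightarrow\quad\tau<\infty\ \text{ and }\ N((\tau,\infty))\geq\delta k.
\end{equation}

\medskip\noindent{\em Case (a).}
Fix $\epsilon\in(0,1)$, and take $p>p_c$ from Lemma~\ref{lem:thin}. Let $X_R$ be the set of hires that are not thin or not $R$-regular. It is negligible by Lemma~\ref{lem:rare}. Fix a large $R$.

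Whp hiring is over by time $k^2$. Indeed, applications arrive at rate at least one while there are candidates, and the stopped process in the proof of Theorem~\ref{thm:tree} has $O(k)$ of them in expectation. For each integer $t_0\leq k^2$, apply Lemma~\ref{lem:lln} to the clocks restarted at $t_0$, with $Y=S_{t_0}$ and with $V$ the set of thin workers within distance $R^2$ of $Y$. By a union bound, whp its conclusion holds for all these $t_0$. Whp also $H$ contains all hires and $|H|\leq3k$. We work on these events.

Let $t_0\geq\tau(p)$, and use the profile given by $b(0)=\theta(t_0)$ and $b(s)=\theta((t_0+s)-)$ for $s>0$. We make two observations.

First, if $\cA_v^b(t)$ occurs, then $v$ is employed at some time in $[t_0,t_0+t]$. This follows by induction along the path. Just before time $t_0+s_i$, both $y_{i-1}$ and $y_i$ meet the bar, so neither has been rejected or dismissed. Thus $y_{i-1}$ is still employed, and $y_i$ is either already employed or is hired at this ring.

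Second, suppose that $v\in H\setminus X_R$ is hired in $(t_0+R,t_0+R+1]$. By regularity, her chain reaches $S_{t_0}$ within $9\kappa R\leq R^2$ steps. So $v\in V$, and the chain shows that $\cA_v^b(R+1)$ occurs. By the first observation, $\cA_v^b(R)$ does not.

The first observation and Lemma~\ref{lem:lln} give $\sum_{v\in V}q_v^b(R+1)\leq k+|H|+\epsilon k\leq5k$. Also $|V|\leq5R^4k$. So the second observation and Lemmas~\ref{lem:lln} and~\ref{lem:plane} give
\begin{align}
N((t_0+R,t_0+R+1])&\leq|X_R|+2\epsilon k+\sum_{v\in V}\big(q_v^b(R+1)-q_v^b(R)\big)\nonumber\\
&\leq|X_R|+67\epsilon k+5k/R.\label{eq:unit}
\end{align}
By Lemma~\ref{lem:above}, whp $\tau\geq\tau(p)+R+1$. Then \eqref{eq:unit} bounds the hires in every interval $(j,j+1]$, with $j$ an integer, that meets $(\tau,\infty)$.

Let $X'_r$ be the set of $v\in H$ hired after $\tau+r$. By \eqref{eq:late}, (F1) and Lemma~\ref{lem:rare}, it is negligible. For fixed $r$, $\epsilon$ and $R$ we have shown that whp
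\[
N((\tau,\infty))\leq|X'_r|+(r+1)\big(|X_R|+67\epsilon k+5k/R\big).
\]
Choose $r$ large, then $\epsilon$ small, then $R$ large. The expectation of the right side becomes an arbitrarily small multiple of $k$. By Markov's inequality and \eqref{eq:many}, $\P[\cO]\to0$.

\medskip\noindent{\em Case (b).}
Here an overshoot would force the pool of candidates to grow exponentially in time, and the lattice has no room for that. Fix small $\epsilon>0$ and $\eta\in(0,\delta/2)$. The constants $c,C$ below do not depend on them. Let $Q(t)$ be the number of candidates, and let $\tau_1=\tau(p_c-\eta)$. All events below are understood to include $\tau_1<\infty$. Let $\sigma$ be the first time from $\tau_1$ on at which $Q\leq\epsilon k(p_c-\theta)$.

Every worker hired after $\sigma$ is joined to one of the candidates at time $\sigma$ by a $\theta(\sigma)$-open path of workers who were then fresh. By (F3) and (F1), for large $k$ the mean cluster size on the torus is at most $2K/(p_c-p)$ for all $p\leq p_c-\eta$. So by Lemma~\ref{lem:bar}, the expected number of hires after $\sigma$ is at most $2K\epsilon k$. With \eqref{eq:many},
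\begin{equation}
\label{eq:b1}
\P[\cO,\ \sigma\leq\tau]\leq2K\epsilon/\delta+o(1).
\end{equation}

Between $\tau_1$ and $\min(\sigma,\tau)$, hires occur at rate $\theta Q\geq c\epsilon k(p_c-\theta)$. We have $1-\xi\geq1/k$ with probability at least $1/4$. So for $k\geq1/\eta$, each hire raises $\log(p_c-\theta)$ by at least $c/(k(p_c-\theta))$ on average. Thus $\log(p_c-\theta)$ has drift at least $c\epsilon$ during this period, and it stays in $[\log\eta,0]$. By optional stopping, the expected length of the period is at most $C\epsilon^{-1}\log(1/\eta)$. With $s=\log^2(1/\eta)$, this gives
\begin{equation}
\label{eq:b2}
\P[\tau_1+s<\tau<\sigma]\leq\frac{C}{\epsilon\log(1/\eta)}.
\end{equation}

It remains to consider the event $\tau\leq\tau_1+s$. We claim that whp $Q(\tau_1)\leq C\eta k$. There are $o(k)$ candidates in $\partial S$. Whp at most $C\eta k$ candidates are friends of workers hired in $[\tau(p_c+\eta),\tau_1]$. Any other candidate has an employed friend $y$ hired before $\tau(p_c+\eta)$, and has not rung since $T(y)$. For every fixed $R$, Lemma~\ref{lem:above} shows that whp all these silences have lasted at least $R$. The expected number of pairs of a hire $y\in H$ and a friend who is silent for time $R$ after $T(y)$ is at most $\Delta e^{-R}\E|H|$. As $R$ is arbitrary, the claim follows.

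Each worker hired in $(\tau_1,\tau_1+s]$ is the end of a self-avoiding path that starts at a candidate of time $\tau_1$ and rings in this interval. By \eqref{eq:speed}, the conditional expectation of their number is at most $Cs^DQ(\tau_1)$. By Lemma~\ref{lem:bar}, whp at least $\delta k/2$ such hires are needed for $\tau\leq\tau_1+s$. Hence
\begin{equation}
\label{eq:b3}
\P[\tau\leq\tau_1+s]\leq C\delta^{-1}\eta\log^{2D}(1/\eta)+o(1).
\end{equation}
Add \eqref{eq:b1}, \eqref{eq:b2} and \eqref{eq:b3}. Let $k\to\infty$, then $\eta\to0$, then $\epsilon\to0$.

\medskip\noindent{\em Case (c).}
Fix $r$ and a small $\eta>0$. By Lemma~\ref{lem:above} and \eqref{eq:late}, whp every $r$-regular $v$ hired after $\tau$ has $|C_{p_c+\eta}(v)|\geq\lfloor\sqrt r\rfloor$. The expected number of workers in the whole torus with this property is
\[
k\,n_f\,\P\big[|C_{p_c+\eta}(0)|\geq\lfloor\sqrt r\rfloor\big].
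\]
As $\eta\to0$ and then $r\to\infty$, the probability tends to $\P[|C_{p_c}(0)|=\infty]=0$. Since $n_f$ is bounded and the hires that are not $r$-regular are negligible, Markov's inequality and \eqref{eq:many} give $\P[\cO]\to0$.
\end{bproof}

\subsubsection{Discussion}

By Lemma~\ref{lem:bar}, the final scores at $f_1$ are spread uniformly over $[0,\Theta]$. So in the planar setting of Corollary~\ref{cor:critical}, a fraction $1-1/(2p_c)\approx0.16$ of the employees of the most attractive firm are worse than the median worker. In the random network of the same degree (Example~\ref{ex:random}), all of them are in the top fifth.

The percolation threshold alone does not explain the difference. For large $D$, the lattice and the regular tree of degree $\Delta=2D$ both have threshold about $1/\Delta$. Yet the bar is about $1/\Delta$ in Corollary~\ref{cor:critical} and about $1/(2\Delta)$ in Example~\ref{ex:random}.

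Contacts can also outweigh prestige. Whp the best firm makes $O(k)$ hires, so it stays within distance $O(k)$ of its initial workforce. If $f_1$ and $f_2$ start much farther apart than that, whp they never compete, and our results apply to each. In the plane, let $f_1$ start from a square and let $f_2$ start scattered, as in Example~\ref{ex:scattered}. Then whp every final employee of $f_2$ has score below $0.4$, while the bar of $f_1$ tends to $p_c\approx0.59$. This is in the spirit of Granovetter's argument for the value of ties that do not overlap \cite{Granovetter}.

\section{Conclusions}

We asked whom the best firm employs when jobs are found through friends and abilities are independent of the network. With bounded degrees, its bar stays bounded away from zero however many firms it outranks. We found the limit exactly on regular tree-like networks when order $k$ edges leave the initial workforce. We also found it on tori of dimension two or of high dimension, with many firms and an initial workforce of negligible boundary. There it is the percolation threshold.

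We have not proved Corollary~\ref{cor:critical} for $3\leq D\leq D_0$. If there is no infinite cluster at $p_c$, which has recently been announced for $D=3$ \cite{OpenAI}, then Theorems~\ref{thm:upper} and~\ref{thm:main}(c) give the same limit when first $k$ and then $n_f$ tends to infinity. It would be interesting to remove this order of limits, to find the rate of convergence, and to describe the bars of firms that recruit among the workers whom better firms have left behind.

\begin{thebibliography}{99}
\small

\bibitem{AB} M.~Aizenman and D.~Barsky. Sharpness of the phase transition in percolation models. {\em Comm. Math. Phys.}, 108, 1987.

\bibitem{AP} P.~Antal and A.~Pisztora. On the chemical distance for supercritical Bernoulli percolation. {\em Ann. Probab.}, 24, 1996.

\bibitem{AV} E.~Arcaute and S.~Vassilvitskii. Social networks and stable matchings in the job market. In {\em WINE}, 2009. arXiv:0910.0916.

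\bibitem{BE} J.~van den Berg and A.~Ermakov. A new lower bound for the critical probability of site percolation on the square lattice. {\em Random Structures Algorithms}, 8, 1996.

\bibitem{BIJ} L.~Bolte, N.~Immorlica, and M.~Jackson. The role of referrals in immobility, inequality, and inefficiency in labor markets. arXiv:2012.15753.

\bibitem{Broder} A.~Broder, A.~Kirsch, R.~Kumar, M.~Mitzenmacher, E.~Upfal, and S.~Vassilvitskii. The hiring problem and Lake Wobegon strategies. {\em SIAM J. Comput.}, 39, 2009.

\bibitem{CF} R.~Cerf and N.~Forien. Some toy models of self-organized criticality in percolation. arXiv:1912.06639.

\bibitem{CCN} J.~Chayes, L.~Chayes, and C.~Newman. The stochastic geometry of invasion percolation. {\em Comm. Math. Phys.}, 101, 1985.

\bibitem{CM} C.~Cheng and E.~McDermid. Maximum locally stable matchings. {\em Algorithms}, 6, 2013.

\bibitem{ColdingMinicozzi} T.~Colding and W.~Minicozzi. Liouville theorems for harmonic sections and applications. {\em Comm. Pure Appl. Math.}, 51, 1998.

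\bibitem{DP} J.-D.~Deuschel and A.~Pisztora. Surface order large deviations for high-density percolation. {\em Probab. Theory Related Fields}, 104, 1996.

\bibitem{DRS} A.~Drewitz, B.~R\'ath, and A.~Sapozhnikov. On chemical distances and shape theorems in percolation models with long-range correlations. {\em J. Math. Phys.}, 55, 2014. Numbering as in arXiv:1212.2885.

\bibitem{DK} W.~Dziubdziela and B.~Kopoci\'nski. Limiting properties of the $k$-th record values. {\em Zastos. Mat.}, 15, 1976.

\bibitem{GBS} A.~Gabrielli, A.~Baldassarri, and B.~Sapoval. Surface hardening and self-organized fractality through etching of random solids. {\em Phys. Rev. E}, 62, 2000.

\bibitem{Granovetter} M.~Granovetter. The strength of weak ties. {\em Amer. J. Sociol.}, 78, 1973.

\bibitem{HM} M.~Heydenreich and K.~Matzke. Critical site percolation in high dimension. {\em J. Stat. Phys.}, 181, 2020. Numbering as in arXiv:1911.04159.

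\bibitem{Hoefer} M.~Hoefer. Local matching dynamics in social networks. {\em Inform. and Comput.}, 222, 2013.

\bibitem{HW} M.~Hoefer and L.~Wagner. Locally stable marriage with strict preferences. {\em SIAM J. Discrete Math.}, 31, 2017.

\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. {\em Bull. Amer. Math. Soc.}, 43, 2006.

\bibitem{Menshikov} M.~Menshikov. Coincidence of critical points in percolation problems. {\em Soviet Math. Dokl.}, 33, 1986.

\bibitem{Montgomery} J.~Montgomery. Social networks and labor-market outcomes: toward an economic analysis. {\em Amer. Econ. Rev.}, 81, 1991.

\bibitem{NP} C.~Newman and M.~Piza. Divergence of shape fluctuations in two dimensions. {\em Ann. Probab.}, 23, 1995.

\bibitem{OpenAI} OpenAI. Critical bond and site percolation on the cubic lattice. Preprint, github.com/openai/math, 2026.

\bibitem{PP} R.~Pemantle and Y.~Peres. Planar first-passage percolation times are not tight. In {\em Probability and Phase Transition}. Kluwer, 1994.

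\bibitem{Russo} L.~Russo. On the critical percolation probabilities. {\em Z. Wahrsch. Verw. Gebiete}, 56, 1981.

\bibitem{Tessera} R.~Tessera. Volume of spheres in doubling metric measured spaces and in groups of polynomial growth. {\em Bull. Soc. Math. France}, 135, 2007.

\end{thebibliography}

\section*{Appendix}
\appendix

\section{Technical Lemmas}
\label{ap:technical}

Two estimates remain to be proved. Lemma~\ref{lem:rich} says that a long supercritical path meets a large, well-connected set of workers who meet a slightly stricter standard. It follows from (F4) by a standard block argument. Lemma~\ref{lem:lln} is the uniform law of large numbers used in the plane.

\begin{lemma}[Long Open Paths]
\label{lem:rich}
Let $D\geq2$ and $p\in(p_c,1]$. There are $p',p''$ with $p_c<p'<p<p''$, and $c_0>0$, such that the following holds in $\Z^D$ with probability $1-r^{-\omega(1)}$. Every self-avoiding $p''$-open path with $\lfloor\sqrt r\rfloor$ vertices starting at the origin contains a vertex that is joined to at least $c_0r^D$ vertices by $p'$-open paths of length at most $r$.
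\end{lemma}

\begin{lemmaproof}
We first show that for any $p'>p_c$, with probability $1-r^{-\omega(1)}$, every vertex of the infinite $p'$-cluster in $B(0,\sqrt r)$ has the required property. Take $K$ from (F4) at level $p'$, and let $s=\lfloor r/K\rfloor$. Consider the vertices of $B(0,s)$ that have a $p'$-open path to distance $\lceil\sqrt s\rceil$. Each does so with probability bounded away from zero, and the range of dependence is $O(\sqrt s)$. Split a cube of side of order $s$ inside the ball into sublattices of independent vertices, each of size of order $s^{D/2}$. By Hoeffding's inequality there are at least $cs^D$ such vertices, with probability $1-s^{-\omega(1)}$. By (F4) at scale $\lceil\sqrt s\rceil$ and a union bound, they all lie in the infinite cluster. By (F4) at scale $s$, each is joined to every vertex of the infinite cluster in $B(0,s)$ by a $p'$-open path of length at most $Ks\leq r$.

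It remains to choose $p'$ and $p''$ so that long $p''$-open paths meet the infinite $p'$-cluster. Now take $K$ from (F4) at level $p$. Let $\ell$ be a large integer and $s=3D\ell$. Call a vertex {\em large} if its $p$-cluster has diameter at least $s$. Call a site $z\in\Z^D$ {\em good} if
\begin{enumerate}
\item $B(\ell z,\ell)$ contains a large vertex;
\item any two large vertices of $B(\ell z,s)$ are joined by a $p$-open path of length at most $Ks$;
\item no score in $B(\ell z,(K+2)s)$ lies in $[p',p'']$.
\end{enumerate}
Otherwise call it {\em bad}. The range of dependence of these events is bounded independently of $\ell$. By choosing $\ell$ large, and then $p'$ and $p''$ close to $p$, we can make the probability of a bad site as small as we wish.

The paths in condition 2 are $p'$-open by condition 3, and they link the large vertices of adjacent good sites. So if $z$ is in an infinite cluster of good sites, all large vertices of $B(\ell z,s)$ are in the infinite $p'$-cluster.

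Let $\gamma$ be a $p''$-open path from the origin, of diameter at least $h\geq2s$, that avoids the infinite $p'$-cluster. If $x\in\gamma$ and $\lfloor x/\ell\rfloor$ is good, then $x$ is large by condition 3. Hence $\Gamma=\{\lfloor x/\ell\rfloor:x\in\gamma\}$ meets no infinite good cluster. It is connected, contains the origin, and has diameter at least $h/\ell-D$.

Add to $\Gamma$ the good clusters that meet it, and all their neighbors. The result $\Gamma^+$ is finite and connected, and contains all neighbors of its good sites. So the set $\Sigma$ of sites of $\Gamma^+$ adjacent to the infinite component of its complement consists of bad sites. This set is connected when diagonal steps are allowed \cite[Lemma 2.1]{DP}, and it contains the extreme sites of $\Gamma^+$ in each coordinate direction. Thus if $|\Sigma|=m$, then $m\geq h/(D\ell)-1$ and $\Sigma\subseteq[-m,m]^D$.

There are at most $C^m$ such sets. Each is entirely bad with probability at most $\P[0\text{ is bad}]^{m/C}$, where $C$ does not depend on $\ell$. If bad sites are unlikely enough, summing over $m$ shows that the probability that $\gamma$ exists decays exponentially in $h$. Finally, a self-avoiding path with $\lfloor\sqrt r\rfloor$ vertices has diameter at least $cr^{1/(2D)}$.
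\end{lemmaproof}

\begin{lemma}[Uniform Law of Large Numbers]
\label{lem:lln}
Fix $R$ and $\epsilon>0$. There is $c>0$ such that the following holds for large $k$. Let the scores be fixed, let $|Y|=k$, and let $V$ be a set of workers within distance $R^2$ of $Y$. With probability at least $1-e^{-ck}$ over the clocks,
\[
\Big|\sum_{v\in V}\big(\one[\cA_v^b(t)]-q_v^b(t)\big)\Big|\leq\epsilon k\qquad\text{for all profiles $b$ and }t\in\{R,R+1\}.
\]
\end{lemma}

\begin{lemmaproof}
Let $\beta=|B(v,R^2)|$, so that $|V|\leq\beta k$. Cut $[0,R+1]$ into cells of equal length $h\leq\epsilon/(2\beta^3)$.

First consider profiles that are constant on each cell. Such a profile matters only through the comparisons of its $(R+1)/h$ values with at most $\beta^2k$ scores. So there are $k^{O(1)}$ essentially different ones. For each, the indicators split into a bounded number of families of independent variables. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-ck}$ the deviation is at most $\epsilon k/2$ for all of them.

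A general profile satisfies $b^-\leq b\leq b^+$, where on each cell $b^+$ and $b^-$ take the value of $b$ at the left and right endpoint. The intervals $(b^-,b^+]$ of different cells are disjoint, so at most $\beta$ of them contain a score from $B(v,R^2)$. The events $\cA_v^{b^+}(t)$ and $\cA_v^{b^-}(t)$ agree unless a worker in this ball rings in one of those cells. Hence $q_v^{b^+}(t)-q_v^{b^-}(t)\leq h\beta^2$. These differences sum to at most $\epsilon k/2$ over $V$, and the claim follows by monotonicity in $b$.
\end{lemmaproof}

\end{document}
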